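\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question}{Question}

\begin{document}

\title{Gaussian Persistence Curves Can Cross\\ a Superlinear Number of Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Topological data analysis records the shape of a data set in a persistence diagram. A Gaussian persistence curve turns the diagram into a smooth function of one variable, which is then sampled. For isotropic covariance, we ask how many arbitrarily placed exact samples are needed to determine a diagram with at most $n$ points. The answer is not linear in $n$. We construct two such diagrams, spread over a range much larger than the bandwidth, whose unweighted curves cross at least $(1-o(1))\,n\log n/\log\log n$ times. This is optimal up to a factor of order $\log\log n$: for every fixed nonvanishing weight, the curves of two distinct diagrams with at most $n$ points agree at only $O(n\log n)$ points.
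\end{abstract}

\section{Introduction}

Persistent homology describes a data set by the scales at which its topological features are born and die. The list of these pairs of scales is the persistence diagram. Diagrams do not form a vector space, so they are usually converted to functions before they are used for learning.

Gaussian persistence curves are one such conversion. They were introduced in \cite{CHL}, building on persistence surfaces \cite{Adams} and persistence curves \cite{CL}. Chung, Hull, Lawson and Pritchard \cite{CHLP} established stability bounds for them. They also showed that two diagrams have different unweighted curves if their largest death values or their smallest birth values differ, and they conjectured that the curve determines the diagram for every fixed positive weight. In applications only finitely many values of the curve are kept. It is therefore natural to ask how far injectivity can be strengthened: at how many points can the curves of two different diagrams agree?

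In this paper we answer this question, for covariance $\sigma^2I$, up to a factor of order $\log\log n$. Let $Z(n)$ be the largest number of points at which the unweighted curves of two distinct diagrams with at most $n$ points agree. Thus $Z(n)+1$ is the least $k$ such that \emph{every} set of $k$ sample locations determines these diagrams. A pair of diagrams has only $4n$ parameters, and two closely related counts are linear in $n$ (Examples \ref{ex:conv} and \ref{ex:rips}). Nevertheless, we prove that
\[
(1-o(1))\,\frac{n\log n}{\log\log n}\;\le\; Z(n)\;\le\;(4+o(1))\,n\log_2 n .
\]
The lower bound is the main result (Theorem \ref{t:lower} and Corollary \ref{c:main}). The crossings can be placed arbitrarily close to consecutive points of a uniform grid, provided that the spacing of the grid is sufficiently large compared with $\sigma$. With the loss of a factor $2$, the construction also applies to the life, midlife and multiplicative life weights of \cite{CHLP}. The upper bound holds for every fixed nonvanishing weight (Theorem \ref{t:upper} and Corollary \ref{c:inj}), so it contains the conjectured injectivity.

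Other injective summaries include persistence landscapes \cite{Bubenik} and persistence spheres \cite{Pegoraro}. The closest results on identification from finitely many values are Sontag's theorem \cite{Sontag} and the finite witness theorem of Amir et al.\ \cite{Amir}. Once injectivity is known, these show that linearly many \emph{generic} samples suffice, but they do not certify any given set of samples. For linear combinations of Gaussian densities the number of zeros is linear in the number of terms, even with unequal variances \cite{KMV}. Our upper bound uses classical tools: Rolle's theorem for exponential sums and the variation diminishing property of the Gaussian \cite{PS,Karlin}. See \cite{Lorentz,KPT} for related uses of Rolle's theorem for splines and for sums of products. Both of our bounds pass through sums of exponentials truncated to half-lines. Truncation is known to cause superlinear complexity in another setting, namely envelopes of line segments \cite{WS}, but our construction uses a different mechanism. We are not aware of earlier bounds on $Z(n)$.

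Section \ref{sec:gpc} recalls the curves and collects the calculus that we need. Section \ref{sec:inj} proves the upper bound and its consequences for sampling. Section \ref{sec:osc} contains the construction.

\section{Gaussian Persistence Curves}\label{sec:gpc}

A persistence diagram is a finite multiset $D$ of points $(b,d)\in\R^2$ with $b<d$, and its points are counted with multiplicity. A weight is a real function $\kappa$ on the half-plane $\{b<d\}$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\log$ for the natural logarithm.

\begin{definition}[\cite{CHL,CHLP}]
The \textbf{Gaussian persistence curve} of $D$ with weight $\kappa$ and bandwidth $\sigma>0$ is
\[
G_{D,\kappa}(t)=\sum_{(b,d)\in D}\kappa(b,d)\,\Phi\Big(\frac{t-b}{\sigma}\Big)\Phi\Big(\frac{d-t}{\sigma}\Big).
\]
When $\kappa\equiv1$ we write $G_D$ and call the curve unweighted.
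\end{definition}

Equivalently, $G_{D,\kappa}(t)$ is the integral over $\{x<t<y\}$ of the persistence surface of $D$ with weight $\kappa$ and covariance $\sigma^2I$. The curve depends on $D$ and $\kappa$ only through the measure
\[
\mu_{D,\kappa}=\sum_{(b,d)\in D}\kappa(b,d)\,\delta_{(b,d)}.
\]
Dividing $b$, $d$ and $t$ by $\sigma$ reduces every statement below to the case $\sigma=1$. We take $\sigma=1$ in all examples and proofs.

\begin{definition}
The \textbf{crossing number} $Z_\kappa(n)$ is the supremum of
\[
\#\{t\in\R: G_{C,\kappa}(t)=G_{D,\kappa}(t)\}
\]
over distinct diagrams $C$ and $D$ with at most $n$ points each. When $\kappa\equiv1$ we write $Z(n)$.
\end{definition}

\begin{ex}\label{ex:affine}
Call $\kappa$ \emph{affine in the lifespan} if
\[
\kappa(b,d)=\alpha(b)+\beta(b)(d-b)\qquad\text{for }0<b<d,
\]
where $\alpha,\beta\ge0$ and $\alpha+\beta>0$. This class is preserved by rescaling. It contains the life weight $d-b$, the midlife weight $b+d$ and the multiplicative life weight $d/b$. The Gaussian life and midlife curves of \cite{CHLP} are obtained from the first two by dividing by the \emph{total weight} $\sum_{(b,d)\in D}\kappa(b,d)$.
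\end{ex}

Let $\partial$ denote differentiation. For a real analytic function $h$ on $\R$ and an open interval $I$, let $z(h,I)$ be the number of zeros of $h$ in $I$, counted with multiplicity. By convention $z(h,I)=0$ if $h\equiv0$ or $I$ is empty. The next two lemmas are classical \cite[Part V]{PS}. We include their short proofs.

\begin{lemma}\label{l:rolle}
\begin{enumerate}
\item[(i)] If $A$ is a product of $r$ operators of the form $\partial-\lambda$ with $\lambda\in\R$, then $z(h,I)\le z(Ah,I)+r$.
\item[(ii)] Let $h=\sum_jP_j(x)e^{\lambda_jx}$ be nonzero, with distinct real $\lambda_j$ and real polynomials $P_j$ of degree less than $r_j$. Then $z(h,\R)\le\sum_jr_j-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) it suffices to treat $r=1$. If $(\partial-\lambda)h\equiv0$, then $h$ is a multiple of $e^{\lambda x}$ and $z(h,I)=0$. Otherwise apply Rolle's theorem to $e^{-\lambda x}h$. For (ii), the operator $\prod_j(\partial-\lambda_j)^{r_j}$ annihilates $h$. Applying all but one of its factors leaves a multiple of a single exponential, so (i) gives the bound.
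\end{proof}

Let $g(x)=\pi^{-1/2}e^{-x^2}$ be the centered normal density with variance $1/2$.

\begin{lemma}\label{l:vd}
Let $S$ be bounded, measurable and not almost everywhere zero. Suppose that $\xi_1,\dots,\xi_k$ are real and that $S(x)\prod_{i}(x-\xi_i)$ is almost everywhere nonnegative or almost everywhere nonpositive. Then $g*S$ is not identically zero and $z(g*S,\R)\le k$.
\end{lemma}

\begin{proof}
We have $(g*S)(t)=g(t)h(t)$, where $h(t)=\int e^{2tx-x^2}S(x)\,\dd x$ is entire. The function
\[
\prod_{i=1}^k(\partial-2\xi_i)\,h(t)=2^k\int e^{2tx-x^2}S(x)\prod_{i=1}^k(x-\xi_i)\,\dd x
\]
has no real zero. Now apply Lemma \ref{l:rolle}(i).
\end{proof}

In two closely related situations the number of crossings is linear.

\begin{ex}\label{ex:conv}
The convolution of the ordinary Betti curve $\sum_{(b,d)\in D}\one_{[b,d)}$ with $\phi$ is $\sum_{(b,d)\in D}(\Phi(t-b)-\Phi(t-d))$. Consider the difference of two such functions for diagrams with at most $n$ points. Its derivative is $\phi(t)$ times a combination of at most $4n$ exponentials. By Lemma \ref{l:rolle}, the difference either vanishes identically or has at most $4n$ zeros.
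\end{ex}

\begin{ex}\label{ex:rips}
Suppose that $C\ne D$ have at most $n$ points each, all with the same birth value $b$, as happens for Vietoris--Rips diagrams in degree zero. Then $(G_C-G_D)(t)/\Phi(t-b)$ is a nontrivial combination of at most $2n$ functions $\Phi(d-t)$. By the same argument it has at most $2n$ zeros.
\end{ex}

For general diagrams we use the following formula, which writes the derivative of the curve as a Gaussian convolution.

\begin{proposition}\label{p:deconv}
For $b<d$ define
\[
S_{b,d}(x)=\begin{cases}\ \ g(x-b),& x\le (b+d)/2,\\ -g(x-d),& x>(b+d)/2.\end{cases}
\]
Then $\partial\big[\Phi(t-b)\Phi(d-t)\big]=(g*S_{b,d})(t)$.
\end{proposition}

\begin{proof}
Let $U$ and $V$ be independent with density $g$. Then $U+V$ and $U-V$ are independent standard normal variables, so
\[
\Phi(t-b)\Phi(d-t)=\mathbb P(b+U+V<t<d+U-V)=\mathbb E\,H(t-U)=(g*H)(t),
\]
where $H(x)=\mathbb P(V<\min\{x-b,\,d-x\})$. The function $H$ is bounded and Lipschitz, and $H'=S_{b,d}$ except at $(b+d)/2$.
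\end{proof}

\section{Injectivity}\label{sec:inj}

Proposition \ref{p:deconv} leads to a function with about $N$ pieces, each an exponential sum with about $N$ terms, where $N$ is the total number of points. Treating the pieces separately gives a quadratic number of zeros. We do better by using the fact that nearby pieces differ in few terms.

\begin{lemma}\label{l:dyadic}
Let $-\infty=x_0<x_1\le\dots\le x_N<x_{N+1}=\infty$, and let $f_0,\dots,f_N$ be real analytic on $\R$. For $1\le j\le N$, let $A_j$ be a product of $r$ operators of the form $\partial-\lambda$, $\lambda\in\R$, such that $A_j(f_j-f_{j-1})=0$. Suppose also that $A_1\cdots A_Nf_0=0$. Then
\[
\sum_{j=0}^N z\big(f_j,(x_j,x_{j+1})\big)\le r(N+1)\lceil\log_2(N+1)\rceil .
\]
\end{lemma}

\begin{proof}
The operators $A_j$ commute. Hence, for $0\le i\le k\le N$, the function
\[
h_{i,k}=A_{i+1}\cdots A_kf_l
\]
is the same for all $l$ with $i\le l\le k$. Put $z_{i,k}=z(h_{i,k},(x_i,x_{k+1}))$. The sum to be bounded is $\sum_jz_{j,j}$, and $z_{0,N}=0$ because $h_{0,N}\equiv0$.

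If $i\le j<k$, then
\[
h_{i,k}=A_{j+1}\cdots A_k\,h_{i,j}=A_{i+1}\cdots A_{j+1}\,h_{j+1,k}.
\]
Lemma \ref{l:rolle}(i) therefore gives
\begin{align*}
z_{i,j}&\le z\big(h_{i,k},(x_i,x_{j+1})\big)+r(k-j),\\
z_{j+1,k}&\le z\big(h_{i,k},(x_{j+1},x_{k+1})\big)+r(j+1-i).
\end{align*}
The two intervals are disjoint subsets of $(x_i,x_{k+1})$, so
\begin{equation}\label{e:split}
z_{i,j}+z_{j+1,k}\le z_{i,k}+r(k-i+1).
\end{equation}

Start with the single block $\{0,\dots,N\}$. In each round, split every block with more than one element into two blocks of consecutive integers whose sizes differ by at most one. By \eqref{e:split}, a round increases the sum of $z_{i,k}$ over the blocks $\{i,\dots,k\}$ by at most $r(N+1)$. After $\lceil\log_2(N+1)\rceil$ rounds all blocks are singletons.
\end{proof}

Set
\[
B(n)=(2n+1)\big(2\lceil\log_2(2n+1)\rceil+1\big)=(4+o(1))\,n\log_2n .
\]
In the next theorem the weights may depend on the diagrams and may have either sign.

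\begin{theorem}\label{t:upper}
Let $C$ and $D$ be diagrams with at most $n$ points each, and let $\kappa_C$ and $\kappa_D$ be weights with $\mu_{C,\kappa_C}\ne\mu_{D,\kappa_D}$. Then $G_{C,\kappa_C}-G_{D,\kappa_D}$ is not identically zero and has at most $B(n)$ real zeros, counted with multiplicity.
\end{theorem}

\begin{proof}
Write $\mu_{C,\kappa_C}-\mu_{D,\kappa_D}=\sum_{j=1}^Nc_j\delta_{(b_j,d_j)}$ with distinct points and nonzero coefficients, so that $1\le N\le2n$. Number the points so that the midpoints $x_j=(b_j+d_j)/2$ are nondecreasing, and put $x_0=-\infty$ and $x_{N+1}=\infty$. Let $G$ be the difference of the two curves. By Proposition \ref{p:deconv}, $G'=g*S$ with $S=\sum_jc_jS_{b_j,d_j}$. On $(x_i,x_{i+1})$ the function $S/g$ equals
\[
f_i(x)=\sum_{j>i}c_je^{2b_jx-b_j^2}-\sum_{j\le i}c_je^{2d_jx-d_j^2}.
\]
In particular,
\begin{equation}\label{e:jump}
f_j-f_{j-1}=-c_j\big(e^{2b_jx-b_j^2}+e^{2d_jx-d_j^2}\big).
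\end{equation}

We first check that $S$ is not almost everywhere zero. Let $k$ be the largest index with $x_k=x_1$. The first $k$ points are distinct and share a midpoint, so the $2k$ numbers $b_1,d_1,\dots,b_k,d_k$ are distinct. By \eqref{e:jump} and the linear independence of exponentials, $f_k-f_0\not\equiv0$. Thus at least one of $f_0$ and $f_k$ is nonzero, and both of the intervals $(x_0,x_1)$ and $(x_k,x_{k+1})$ are nonempty.

By \eqref{e:jump} and the formula for $f_0$, Lemma \ref{l:dyadic} applies with $r=2$ and $A_j=(\partial-2b_j)(\partial-2d_j)$. Let $X$ consist of $x_1,\dots,x_N$ together with the zeros in $(x_i,x_{i+1})$ of each nonzero $f_i$. Then
\[
|X|\le N+2(N+1)\lceil\log_2(N+1)\rceil\le B(n)-1.
\]
On each component of $\R\setminus X$ the function $S$ is positive, negative or identically zero. Hence a subset of $X$ can serve as the points $\xi_i$ in Lemma \ref{l:vd}. It follows that $G'\not\equiv0$ and $z(G',\R)\le B(n)-1$. Lemma \ref{l:rolle}(i) now gives $z(G,\R)\le B(n)$.
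\end{proof}

\begin{corollary}\label{c:inj}
Let $\kappa$ be a weight with no zeros in $\{b<d\}$. Then $Z_\kappa(n)\le B(n)$. Thus, among diagrams with at most $n$ points, $D$ is determined by the values of $G_{D,\kappa}$ at any $B(n)+1$ distinct locations.
\end{corollary}

\begin{proof}
If $C\ne D$, then $\mu_{C,\kappa}\ne\mu_{D,\kappa}$.
\end{proof}

Equal surfaces give equal curves, so for covariance $\sigma^2I$ the corollary contains both conjectures stated at the end of \cite{CHLP}.

For generic locations, fewer samples are enough. Sontag \cite[Theorem 2]{Sontag} proved the following. If $F\colon \mathbb X\times\R\to\R$ is real analytic, with $\mathbb X$ a connected analytic manifold of dimension $r$, then for almost every $(t_1,\dots,t_{2r+1})$ the values $F(p,t_i)$ determine the function $F(p,\cdot)$, simultaneously for all $p\in \mathbb X$. Take $\mathbb X=\{b<d\}^n$ and use Corollary \ref{c:inj}. We find that diagrams with exactly $n$ points are distinguished by their unweighted curves at almost every choice of $4n+1$ locations. The next section shows that no linear number works for every choice.

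\section{Oscillation}\label{sec:osc}

We first construct highly oscillating functions of a simpler kind, and then transfer their signs to a difference of Gaussian persistence curves.

\begin{definition}
A \textbf{truncated exponential sum} with $N$ terms is a function
\[
f(x)=\sum_{j=1}^Nc_je^{\lambda_jx}\one_{\{x>a_j\}}
\]
with real coefficients $c_j$, exponents $\lambda_j$ and knots $a_j$. Fix $0<\varepsilon<1/2$, and let $K\ge0$ be an integer. We call $f$ an \textbf{$(N,K)$-sum} if
\begin{enumerate}
\item[(a)] the coefficients are nonzero and the exponents are distinct;
\item[(b)] all knots lie in $\{\frac12,\frac32,\dots,K+\frac12\}$;
\item[(c)] $f(k-\varepsilon)f(k+\varepsilon)<0$ for $k=1,\dots,K$.
\end{enumerate}
\end{definition}

The next lemma is the main step. We place $m$ translates of an $(N,K)$-sum side by side, each much larger than the previous one, so that all of their sign changes are visible. The translates share the same $N$ exponents, so $N$ further terms cancel them completely to the right. We then split each exponent into $m+1$ nearby ones. This leaves the existing sign changes intact, but the cancellation is no longer exact, and the small remainder can be given $(m+1)N-1$ new sign changes. Each round thus gains about one sign change per term, while only a fraction $1/(m+1)$ of the terms is spent on cancellation.

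We use the standard identity for divided differences. If $y_1,\dots,y_{m+1}$ are distinct and $w_q=\prod_{p\ne q}(y_q-y_p)^{-1}$, then $\sum_qw_qy_q^i$ equals $0$ for $0\le i<m$ and equals $1$ for $i=m$. (Compare the coefficients of $y^m$ in the Lagrange interpolation formula for $y^i$.) Hence, for an entire function $\psi(y)=\sum_i\psi_iy^i$,
\begin{equation}\label{e:dd}
\lim_{\eta\to0}\ \eta^{-m}\sum_{q=1}^{m+1}w_q\,\psi(\eta y_q)=\psi_m .
\end{equation}

\begin{lemma}\label{l:step}
Let $m\ge1$ be odd and let $N\ge1$. If there is an $(N,K)$-sum, then there is an $(N',K')$-sum with
\[
N'=(m+1)N,\qquad K'=mK+N'-1 .
\]
\end{lemma}

\begin{proof}
Let $f$ be an $(N,K)$-sum with data $c_j,\lambda_j,a_j$. The new terms are indexed by pairs $(j,q)$ with $1\le j\le N$ and $1\le q\le m+1$. Their knots are
\[
a_{j,q}=a_j+(q-1)K\quad(q\le m),\qquad a_{j,m+1}=mK+\tfrac12 .
\]
All of these lie in $\{\frac12,\dots,mK+\frac12\}$, so (b) will hold.

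\medskip
\emph{Step 1: the translates.} For each $j$, define positive numbers $\theta_{j,1},\dots,\theta_{j,m}$ successively by
\begin{equation}\label{e:theta}
\theta_{j,1}\cdots\theta_{j,q-1}\,\theta_{j,q}^{\,m+1-q}=e^{\lambda_j(q-1)K}\qquad(1\le q\le m).
\end{equation}
For $s>0$ put $y_{j,q}=\theta_{j,q}s^q$ for $q\le m$, and $y_{j,m+1}=0$. When $s$ is small these $m+1$ numbers are distinct for each $j$, and we set
\[
w_{j,q}=\prod_{p\ne q}(y_{j,q}-y_{j,p})^{-1},\qquad
F_s(x)=\sum_{j,q}c_jw_{j,q}\,e^{\lambda_jx}\one_{\{x>a_{j,q}\}} .
\]
Let $q\le m$. As $s\to0$, the difference $y_{j,q}-y_{j,p}$ is asymptotic to $-y_{j,p}$ if $p<q$, and to $y_{j,q}$ if $p>q$. By \eqref{e:theta},
\begin{equation}\label{e:w}
(-1)^{q-1}s^{\nu_q}w_{j,q}\longrightarrow e^{-\lambda_j(q-1)K},\qquad
\nu_q=\frac{q(q-1)}2+q(m+1-q).
\end{equation}
Since $\nu_{q+1}-\nu_q=m-q$, we have $\nu_1<\dots<\nu_m$.

Consider a point $x=(q-1)K+\xi$, where $1\le q\le m$ and $\xi=k\pm\varepsilon$ with $1\le k\le K$. The terms $(j,p)$ with $p>q$ vanish at $x$, because their knots are at least $qK+\frac12$. The terms with $p<q$ are $O(s^{-\nu_p})=o(s^{-\nu_q})$. Therefore \eqref{e:w} gives
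\[
(-1)^{q-1}s^{\nu_q}F_s(x)\longrightarrow\sum_jc_je^{\lambda_j\xi}\one_{\{\xi>a_j\}}=f(\xi).
\]
There are finitely many such points $x$, so we can fix $s$ small enough that
\begin{equation}\label{e:old}
F_s(k-\varepsilon)F_s(k+\varepsilon)<0\qquad(1\le k\le mK).
\end{equation}
If $K=0$ this condition is empty. From now on the $y_{j,q}$ and $w_{j,q}$ are fixed.

\medskip
\emph{Step 2: the desired remainder.} The functions
\[
E(x)=\sum_{j=1}^NP_j(x)e^{\lambda_jx},\qquad P_j(x)=\sum_{i=0}^m\gamma_{j,i}\frac{x^i}{i!},
\]
form a real vector space of dimension $N'$. Choose a nonzero $E$ that vanishes at the $N'-1$ integers $mK+1,\dots,K'$. By Lemma \ref{l:rolle}(ii), these zeros are simple and there are no others. Thus
\begin{equation}\label{e:new}
E(k-\varepsilon)E(k+\varepsilon)<0\qquad(mK<k\le K').
\end{equation}
Moreover every $\gamma_{j,m}$ is nonzero, since otherwise the same lemma would allow only $N'-2$ zeros. As $m$ is odd, there is a real $\rho_j\ne0$ with $c_j\rho_j^m=\gamma_{j,m}$. Define
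\[
Q_j(y)=\sum_{i=0}^m\frac{\gamma_{j,m-i}}{\gamma_{j,m}}(\rho_jy)^i .
\]
Then $Q_j(0)=1$, and the coefficient of $y^m$ in $c_jQ_j(y)e^{\rho_jxy}$ is
\begin{equation}\label{e:coef}
c_j\rho_j^m\sum_{i=0}^m\frac{\gamma_{j,m-i}}{\gamma_{j,m}}\frac{x^{m-i}}{(m-i)!}=P_j(x).
\end{equation}

\medskip
\emph{Step 3: splitting the exponents.} For $\eta>0$ let
\[
f_\eta(x)=\sum_{j,q}c_jw_{j,q}\,Q_j(\eta y_{j,q})\,e^{(\lambda_j+\eta\rho_jy_{j,q})x}\,\one_{\{x>a_{j,q}\}} .
\]
This truncated exponential sum has $N'$ terms. It satisfies (a) for all small $\eta$, because $Q_j(0)=1$, the $\lambda_j$ are distinct, and the numbers $\rho_jy_{j,q}$ are distinct for each $j$.

As $\eta\to0$ we have $f_\eta\to F_s$ pointwise. By \eqref{e:old}, condition (c) holds for $1\le k\le mK$ when $\eta$ is small. If $x>mK+\frac12$, then every indicator equals $1$, and \eqref{e:dd} and \eqref{e:coef} give
\[
\eta^{-m}f_\eta(x)=\sum_je^{\lambda_jx}\,\eta^{-m}\sum_qw_{j,q}\,c_jQ_j(\eta y_{j,q})e^{\rho_jx\eta y_{j,q}}\longrightarrow E(x).
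\]
By \eqref{e:new}, condition (c) also holds for $mK<k\le K'$ when $\eta$ is small.
\end{proof}

\begin{proposition}\label{p:sums}
For every $0<\varepsilon<1/2$, every odd $m\ge1$ and every integer $L\ge0$, there is an $((m+1)^L,K_L)$-sum with $K_L\ge Lm^L$.
\end{proposition}

\begin{proof}
The function $\one_{\{x>1/2\}}$ is a $(1,0)$-sum. Apply Lemma \ref{l:step} repeatedly. By induction,
\[
K_L=mK_{L-1}+(m+1)^L-1\ge(L-1)m^L+m^L. \qedhere
\]
\end{proof}

We now return to diagrams. Each term of a truncated exponential sum will be represented by one point. Its birth value encodes the knot, its death value encodes the exponent, and a small displacement of the death value encodes the coefficient.

\begin{proposition}\label{p:transfer}
Let $\sigma=1$. Let $f$ be a truncated exponential sum with $N$ terms and positive knots. Let $X\subset\R$ be a finite set that contains no knot and no zero of $f$. Then there is $T_0$, depending only on $f$ and $X$, such that the following hold for all $T\ge T_0$.
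\begin{enumerate}
\item[(i)] There are diagrams $C$ and $D$, with $N$ points each, such that $(G_C-G_D)(Tx)$ has the sign of $f(x)$ for all $x\in X$.
\item[(ii)] If $\kappa$ is affine in the lifespan, there are diagrams $C$ and $D$, with $2N$ points each and the same positive total weight, such that $(G_{C,\kappa}-G_{D,\kappa})(Tx)$ has the sign of $f(x)$ for all $x\in X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $R$ so that all knots and all elements of $X$ are at most $R-1$. Put
\[
b_j=Ta_j,\qquad d_j=TR+\lambda_j/T,\qquad v_j=c_je^{\lambda_jR}.
\]
For $x\in X$ write $u_j=d_j-Tx$. When $T$ is large, $d_j-b_j\ge T/2$ and $u_j\ge T/2$. We have
\[
\frac{\phi(u_j)}{\phi(T(R-x))}=\exp\Big(-\lambda_j(R-x)-\frac{\lambda_j^2}{2T^2}\Big),
\]
and $\Phi(Tx-b_j)\to\one_{\{x>a_j\}}$ as $T\to\infty$, because $x\ne a_j$. Hence, for each $j$,
\begin{equation}\label{e:limit}
\frac{v_j\,\Phi(Tx-b_j)\,\phi(u_j)}{\phi(T(R-x))}\longrightarrow c_je^{\lambda_jx}\one_{\{x>a_j\}}\qquad(T\to\infty).
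\end{equation}

(i) Let $D_\tau$ consist of the points $(b_j,d_j+\tau v_j)$. Then
\[
\frac{\dd}{\dd\tau}\Big|_{\tau=0}G_{D_\tau}(Tx)=\sum_jv_j\Phi(Tx-b_j)\phi(u_j).
\]
By \eqref{e:limit}, for all large $T$ this has the sign of $f(x)$ at every $x\in X$. For such a $T$, take $D=D_0$ and $C=D_\tau$ with $\tau>0$ small.

(ii) Put $\kappa_j=\kappa(b_j,d_j)$, $\kappa_j'=\kappa(b_j,d_j+T)$ and $\beta_j=\beta(b_j)$, with $\beta$ as in Example \ref{ex:affine}. Since $\kappa_j>0$ and $\kappa_j\ge\beta_jT/2$, we have
\[
0\le\beta_j/\kappa_j\le2/T,\qquad 1\le\kappa_j'/\kappa_j\le3 .
\]
Let $D_\tau$ consist of the points
\[
(b_j,\ d_j+\tau v_j/\kappa_j)\quad\text{and}\quad(b_j,\ d_j+T-\tau v_j/\kappa_j),\qquad 1\le j\le N.
\]
For small $\tau$ this is a diagram, and its total weight is positive and independent of $\tau$. The derivative of $G_{D_\tau,\kappa}(Tx)$ at $\tau=0$ is
\[
\sum_jv_j\Phi(Tx-b_j)\Big[\phi(u_j)-\frac{\kappa_j'}{\kappa_j}\phi(u_j+T)-\frac{\beta_j}{\kappa_j}\big(\Phi(u_j+T)-\Phi(u_j)\big)\Big].
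\]
For $u>0$ we have $\phi(u+T)\le e^{-T^2/2}\phi(u)$ and $1-\Phi(u)\le\phi(u)/u$. So the bracket differs from $\phi(u_j)$ by at most $(3e^{-T^2/2}+4T^{-2})\phi(u_j)$. This estimate does not depend on $\kappa$, and we conclude from \eqref{e:limit} as in (i).
\end{proof}

\begin{theorem}\label{t:lower}
Let $m\ge1$ be odd, let $L\ge1$ be an integer, and let $0<\varepsilon<1/2$. There is $T_0=T_0(m,L,\varepsilon)>0$ such that the following hold for every bandwidth $\sigma>0$ and every spacing $h\ge T_0\sigma$.
\begin{enumerate}
\item[(i)] There are distinct diagrams $C$ and $D$, with $(m+1)^L$ points each, such that $G_C-G_D$ changes sign in each of the intervals
\[
\big((k-\varepsilon)h,\ (k+\varepsilon)h\big),\qquad k=1,\dots,Lm^L .
\]
\item[(ii)] If $\kappa$ is affine in the lifespan, the same is true of $G_{C,\kappa}-G_{D,\kappa}$ for two distinct diagrams with $2(m+1)^L$ points each. It remains true when each curve is divided by the total weight of its diagram.
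\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be given by Proposition \ref{p:sums}, and let $X=\{k\pm\varepsilon:1\le k\le Lm^L\}$. By (b) and (c), the knots of $f$ are positive, and $X$ contains no knot and no zero of $f$. Apply Proposition \ref{p:transfer} with $T=h/\sigma$ and rescale by $\sigma$. The difference of the curves has strictly opposite signs at the two ends of each interval. In particular $C\ne D$. In (ii) the total weights are equal and positive, so dividing by them preserves these signs.
\end{proof}

\begin{corollary}\label{c:main}
For every bandwidth, as $n\to\infty$,
\[
(1-o(1))\,\frac{n\log n}{\log\log n}\le Z(n)\le(4+o(1))\,n\log_2n .
\]
If $\kappa$ is nonvanishing and affine in the lifespan, the same bounds hold for $Z_\kappa(n)$, with $\frac12-o(1)$ in place of $1-o(1)$.
\end{corollary}

\begin{proof}
The upper bounds are Corollary \ref{c:inj}. For large $n$ let $L=\lfloor\log n/\log\log n\rfloor$, so that $n^{1/L}\ge\log n$. Let $m+1$ be the largest even integer not exceeding $n^{1/L}$. Then $(m+1)^L\le n$ and $m\ge n^{1/L}-3$. By Bernoulli's inequality,
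\[
Lm^L\ge Ln\Big(1-\frac3{\log n}\Big)^L\ge Ln\Big(1-\frac{3}{\log\log n}\Big).
\]
Now apply Theorem \ref{t:lower}(i). For $Z_\kappa(n)$, choose $L$ and $m$ for $\lfloor n/2\rfloor$ and apply part (ii).
\end{proof}

The two diagrams in Theorem \ref{t:lower} are small perturbations of each other. The next example shows that requiring them to be far apart does not restore a linear bound. Neither does requiring them to have the same birth and death values.

\begin{ex}
Take $C$ and $D$ from Theorem \ref{t:lower}(i). Add the point $(Y,2Y)$ to $C$ and the point $(Y,4Y)$ to $D$. As $Y\to\infty$, the contributions of these points at the ends of the intervals tend to zero, so all the sign changes survive. For large $Y$ the new diagrams have different largest death values, so they satisfy the hypothesis of the injectivity theorem for curves in \cite{CHLP}. Their bottleneck and $1$-Wasserstein distances are at least $Y$.

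Alternatively, in the proof of Proposition \ref{p:transfer}(i) put $b^*=T(R-\frac12)$. Add the points $(b^*,d_j)$ to $C$ and the points $(b^*,d_j+\tau v_j)$ to $D$. This replaces $\Phi(Tx-b_j)$ by $\Phi(Tx-b_j)-\Phi(Tx-b^*)$ in \eqref{e:limit}, which does not change the limit. So Theorem \ref{t:lower}(i) also holds, with twice as many points, for two diagrams that differ only in how births are paired with deaths. Their ordinary Betti curves are identical.
\end{ex}

The bounds in Corollary \ref{c:main} differ by a factor of order $\log\log n$, and we have not closed this gap. It is entirely a question about truncated exponential sums. Let $V(N)$ be the largest number of sign changes of such a sum with at most $N$ terms, where values at the knots are ignored. Then
\[
V(n)\le Z(n)\le V(6n)+1 .
\]
The first inequality is Proposition \ref{p:transfer}(i), applied after a translation. For the second, consider the function $S/g$ in the proof of Theorem \ref{t:upper}. By \eqref{e:jump}, on every half-line $(a,\infty)$ it is a truncated exponential sum with at most $6n$ terms. So $S$ has at most $V(6n)$ sign changes, and Lemmas \ref{l:vd} and \ref{l:rolle}(i) apply.

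\begin{question}
What is the exact order of growth of $V(n)$, and hence of $Z(n)$?
\end{question}

By rescaling, the diagrams in Theorem \ref{t:lower}(i) can be placed in $[0,1]^2$, but the bandwidth then has to be small in terms of $n$. Our lower bound does not cover the case in which both the window and the bandwidth are fixed.

\begin{question}
For fixed $\sigma$ and distinct diagrams in $[0,1]^2$ with at most $n$ points each, is the number of zeros of $G_C-G_D$ bounded by $O(n)$?
\end{question}

\end{document}
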